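# A Short Proof of the Recovery Theorem for Latent Directed Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Etesami, Kiyavash and Coleman showed that a rooted tree with hidden nodes is determined by a discrepancy measure on its observed nodes. We give a direct proof. Every node is the lowest common ancestor of two observed nodes, and one inequality in one row of the discrepancy matrix decides whether a node descends from another. The proof uses no induction, no decomposition of the tree and no outside result. It also isolates the only exception to the original statement, a hidden root with a single child, and it extends to trees with several roots.**

## I. Introduction

A latent tree model describes a system of which only some components are observed. To learn its structure, one must find both the hidden nodes and the edges. In a directed information tree the nodes are random processes, and the delays between them carry information about their positions in the tree.

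Etesami, Kiyavash and Coleman [1] abstracted these delays into the notion of a discrepancy. Their main result [1, Theorem 4.2] is that the discrepancies among the observed nodes determine the tree, provided that hidden nodes other than the root have degree at least three. Their proof is an induction on the number of observed nodes. It treats stars separately, and otherwise cuts the tree using the nearest neighbors of a node, with two cases according to whether the least discrepancy vanishes. A complete version must also reattach the pieces and allow the center of the star, or the parent of the chosen leaf, to be observed. The same authors later treated polytrees [2].

Related questions have a long history in combinatorics and phylogenetics. Aho et al. [3] build a tree recursively from comparisons of lowest common ancestors, and a rooted phylogenetic tree is classically determined by its clusters [4, Theorem 3.5.2]. The work closest to our argument is that of Hellmuth, Lindeberg and Moulton [5], on acyclic graphs whose leaves are observed. They represent nodes by equivalence classes of pairs of leaves and identify the resulting graph through its clusters. They pass from comparisons on three leaves to comparisons on four by a closure operation. The device of naming nodes by pairs belongs to that line of work.

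The contribution of this paper is a proof of the recovery theorem from one explicit formula, equation (2), which gives the whole ancestor order in terms of the matrix. It replaces the recursion of [1] and needs neither clusters nor a closure operation. Observed leaves, observed internal nodes and hidden nodes all obey the same formula.

Sections II and III contain the definitions, and Section IV contains the entire proof. Two supplements follow. Section V extends the argument to polytrees. Section VI examines the separate claim of [1] that time delays form a discrepancy, which needs an additional hypothesis.

## II. Notations

Let $T=(V,E)$ be a finite tree with root $r$ and with arrows directed away from $r$. A nonempty set $S\subseteq V$ is *observed*, and the other nodes are *hidden*. A *leaf* is a node without children.

Write $u\preceq v$ if there is a directed path, possibly of length zero, from $v$ to $u$. We then call $v$ an *ancestor* of $u$, and write $u\prec v$ if also $u\ne v$. This order determines the arrows, because $v\to u$ exactly when $u\prec v$ and no node lies strictly between them.

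The lowest common ancestor of $u$ and $v$ is denoted by $u\vee v$. Its defining property is

$$u\vee v\preceq w\iff u\preceq w\ \text{ and }\ v\preceq w. \tag{1}$$

## III. Latent Trees & Discrepancy Measures

*Definition 3.1:* A function $\gamma:V\times V\to\mathbb R$ is a *discrepancy* on $T$ if, for all nodes $u,v,w$,

- (D1) $u\vee v=u\vee w$ implies $\gamma(u,v)=\gamma(u,w)$;
- (D2) $u\vee v\prec u\vee w$ implies $\gamma(u,v)<\gamma(u,w)$.

The *discrepancy matrix* of $S$ is $\Gamma_S=[\gamma(a,b)]_{a,b\in S}$.

This covers every discrepancy of [1, Definition 4.1]. There the value $\gamma(u,v)$ is assigned to the path from $u$ to $u\vee v$, which is (D1). Condition 3 of that definition is (D2). It must be read with distinct common ancestors, since otherwise $v=w$ would contradict it. The further requirements of [1], that the values be integers and vanish from an ancestor to a descendant, will not be needed.

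*Example 1:* The number of edges from $u$ to $u\vee v$ is a discrepancy. If a new hidden root is attached above $r$, the matrix $\Gamma_S$ of this discrepancy does not change. In particular, a single observed node $s$ and the tree $h\to s$ with $h$ hidden have the same matrix, although both satisfy the degree hypothesis of [1, Theorem 4.2].

No proof can therefore detect such a root, and the theorem has to be understood with the following convention.

*Definition 3.2:* The root is *redundant* if it is hidden and has exactly one child. Let $T^\circ$ be $T$ with its root deleted if the root is redundant, and let $T^\circ=T$ otherwise.

The minimal latent trees of [1] have no redundant root, so for them $T^\circ=T$.

## IV. Recovery of Latent Trees

*Theorem 4.1:* Suppose that every node of $V\setminus(S\cup\{r\})$ has degree at least 3, and let $\gamma$ be a discrepancy on $T$. Then $\Gamma_S$ determines the nodes and arrows of $T^\circ$, up to the names of the hidden nodes. Explicitly, the nodes of $T^\circ$ are the $a\vee b$ with $a,b\in S$, and for $a,b,c,d\in S$,

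$$c\vee d\preceq a\vee b\iff \max\{\gamma(a,c),\gamma(a,d)\}\le\gamma(a,b). \tag{2}$$

*Proof:* Each hidden node of $T^\circ$ has at least two children, so all leaves are observed. Descending from two of these children to leaves $a$ and $b$ exhibits the node as $a\vee b$. An observed node $a$ is $a\vee a$. Conversely, every $a\vee b$ lies in $T^\circ$, since $T^\circ$ is a subtree containing $S$.

The nodes $a\vee b$ and $a\vee c$ are comparable, since both lie on the path from the root to $a$. Hence (D1) and (D2), followed by (1), give

$$\gamma(a,c)\le\gamma(a,b)\iff a\vee c\preceq a\vee b\iff c\preceq a\vee b. \tag{3}$$

Applying (3) to $c$ and to $d$ and using (1) yields (2).

By (2), the matrix tells us when the node named by one pair is an ancestor of the node named by another. Two pairs name the same node exactly when this holds in both directions, and the observed node $a$ is named by $(a,a)$. Thus the matrix determines the nodes, the observed labels and the order, and with the order the arrows. ∎

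The only feature of $T$ left undetermined is whether it has a redundant root, and Example 1 shows that this is unavoidable.

*Example 2:* Restricting the matrix of [1, Example 3] to its first three nodes gives

$$\Gamma_S=\begin{pmatrix}0&1&2\\2&0&4\\1&1&0\end{pmatrix}.$$

Formula (2) sorts the nine ordered pairs into five nodes:

$$\{11\},\quad\{22\},\quad\{33\},\quad h=\{12,21\},\quad r=\{13,31,23,32\}.$$

The resulting order has the arrows $r\to h$, $r\to3$, $h\to1$ and $h\to2$.

## V. Recovery of Latent Polytrees

A *polytree* is an arbitrary orientation of a finite tree. The order $\preceq$ is defined as before and still determines the arrows, but two nodes may have no common ancestor.

If $z$ is a common ancestor of $u$ and $v$, the directed paths from $z$ to $u$ and to $v$ agree up to some node $w$ and never meet again. The unique path between $u$ and $v$ therefore has the form

$$u\leftarrow\cdots\leftarrow w\to\cdots\to v,$$

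where either side may be empty. So $w$ does not depend on $z$. We write $w=u\vee v$, and (1) holds whenever $u\vee v$ exists.

The next definition and theorem are, in substance, those of [2]. They are restated from memory, and the proof uses only the formulation given here.

*Definition 5.1:* A function $\gamma:V\times V\to\mathbb R$ is a *discrepancy* on a polytree if $\gamma(u,v)\ge0$ exactly when $u\vee v$ exists, and (D1) and (D2) hold whenever the common ancestors in them exist.

*Theorem 5.2:* If every hidden node of a polytree has at least two children, then $\Gamma_S$ determines the polytree, up to the names of the hidden nodes.

*Proof:* As before, every node is $a\vee b$ for some $a,b\in S$. The signs in $\Gamma_S$ show which pairs name a node. For such a pair and any $c\in S$, we claim that

$$c\preceq a\vee b\iff \gamma(b,c)\ge0\ \text{ and }\ 0\le\gamma(a,c)\le\gamma(a,b). \tag{4}$$

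Either side implies that $a\vee c$ and $b\vee c$ exist, so assume that they do. The path between $a$ and $b$ is contained in the union of the paths joining $c$ to $a$ and to $b$. One of these two paths therefore contains $a\vee b$, and its top node $z$ is an ancestor of $a$, $b$ and $c$. Both $a\vee b$ and $a\vee c$ then lie on the directed path from $z$ to $a$. They are comparable, so (3) holds, and (4) follows.

By (4) and (1), the matrix decides whether $c\vee d\preceq a\vee b$ for any two pairs that name nodes. The last paragraph of the proof of Theorem 4.1 now applies. ∎

## VI. Discrepancy Measure for Random Processes

Let each node $v$ carry a process $\mathbf X_v=(X_{v,1},\dots,X_{v,n})$, and put

$$\delta(a,b)=\max\{d\in\{0,\dots,n\}:(X_{a,1},\dots,X_{a,d})\text{ is independent of }\mathbf X_b\}.$$

Up to the order of its arguments, this is the measure in [1, eq. (26)]. Theorem 5.2 of [1] asserts that the measure is a discrepancy on every minimal directed information tree. In that generality the assertion is false, with either order of the arguments.

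*Example 3:* Take $n=2$. Let $X_1,X_2,Y_1,Z_1$ be fair bits and let $N,N'$ be Bernoulli$(1/4)$, all independent. Set

$$Y_2=X_1\oplus N,\qquad Z_2=Y_1\oplus N'.$$

The joint law is positive and factors causally as required in [1]. Its graph is $\mathbf X\to\mathbf Y\to\mathbf Z$, which is minimal when all three processes are observed. Since $\mathbf X$ is the root, (D1) requires the same value at $(\mathbf X,\mathbf Z)$ as at $(\mathbf X,\mathbf X)$, namely 0. But $\mathbf X$ and $\mathbf Z$ are independent, so $\delta(\mathbf X,\mathbf Z)=\delta(\mathbf Z,\mathbf X)=2$. The variant in [1, eq. (24)] also fails, because its divergence vanishes for this pair at every delay.

The assertion does hold for scalar linear systems, by the usual tracing of covariances along paths. See [6] for related uses of path lengths in linear systems. Suppose that $X_{v,t}=0$ for $t\le0$ and that, for $1\le t\le n$,

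$$X_{v,t}=N_{v,t}+\sum_{k\ge1}\alpha_{v,k}X_{v,t-k}+\sum_{k\ge d_v}\beta_{v,k}X_{p(v),t-k}. \tag{5}$$

Here $p(v)$ is the parent of $v$ in a rooted tree, $d_v\ge1$, $\beta_{v,d_v}\ne0$, and the last sum is omitted at the root. The noises $N_{v,t}$ are independent with finite positive variances. For $v\preceq u$, let $\ell(u,v)=\sum_{v\preceq x\prec u}d_x$ be the total delay from $u$ to $v$.

*Theorem 6.1:* In the system (5), suppose that $n>\ell(r,v)$ for all $v$. Then $\delta(a,b)=\ell(a\vee b,a)$ for all nodes $a,b$. In particular, $\delta$ is a discrepancy.

*Proof:* Repeated substitution writes $X_{v,t}$ as a linear combination of the $N_{u,s}$ with $v\preceq u$ and $1\le s\le t-\ell(u,v)$. When $s=t-\ell(u,v)$, the coefficient is $\prod_{v\preceq x\prec u}\beta_{x,d_x}\ne0$.

Let $w=a\vee b$. The variables $X_{a,t}$ with $t\le\ell(w,a)$ involve only noises at nodes $u$ with $a\preceq u\prec w$. None of these nodes is an ancestor of $b$, so the vector of these variables is independent of $\mathbf X_b$. On the other hand, $X_{a,1+\ell(w,a)}$ and $X_{b,1+\ell(w,b)}$ share exactly one noise, $N_{w,1}$, and both of its coefficients are nonzero. They are therefore correlated, and $\delta(a,b)=\ell(w,a)$. Conditions (D1) and (D2) follow because every $d_x$ is positive. ∎

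## VII. Conclusion and Future Work

The recovery theorem of [1] follows from two facts: pairs of observed nodes name all the nodes, and formula (2) orders them. One further observation about paths gives the polytree version. For the linear systems of Theorem 6.1, under the degree hypothesis of Theorem 4.1, the pairwise laws of the observed processes consequently determine $T^\circ$. Example 3 shows that time delays need not form a discrepancy in general. It would be useful to characterize the nonlinear systems in which they do.
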